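# Chernoff-Hoeffding Bounds for Sparse Markov Chains: The Degree Needed for Read-*k* Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Chung, Lam, Liu and Mitzenmacher proved Chernoff-Hoeffding bounds for a sum of weights along a Markov chain, each weight reading one step of the walk. We ask how sparse the chain can be if the weights read arbitrary disjoint sets of steps. Let $\tau\ge1$ be the factor lost in the exponent of Hoeffding's inequality, with deviations measured from the true mean and a constant prefactor. Consider ergodic chains of degree at most $D$ with a uniform stationary distribution on at least $n$ states.

If the bound must hold from every starting state, the best possible $\tau$ is $\Theta(1+\log n/\log^2D)$ for all $D\ge4$. Bounds based on the mixing time cannot go below order $\log n/\log D$. The optimum is attained by an explicit chain that adds random rank-one matrices over $\mathbb F_2$. This chain also satisfies multiplicative Chernoff bounds for read-$k$ families, from every fixed state and from stationarity.

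If only the stationary walk is considered, the least degree at which a symmetric chain keeps $\tau$ below a large constant is $\exp(\Theta(\sqrt{\log n}))$. The lower bound uses weights that read two steps. For arbitrary irreversible chains we prove $\tau\log D=\Omega((\log n)^{1/3})$, using weights that read many steps. Hence no family of bounded-degree chains, directed or not, keeps $\tau$ bounded as $n\to\infty$.

## 1 Introduction

Let $M$ be an ergodic Markov chain on $[n]$ with stationary distribution $\pi$, and let $(V_0,\dots,V_t)$ be a walk on $M$ with $V_0\sim\varphi$. Suppose that $X=\sum_{i=1}^t f_i(V_i)$, where the weights $f_i:[n]\to[0,1]$ have a common mean under $\pi$. Let $\mu$ be the mean of $X$ under the stationary walk. Chung, Lam, Liu and Mitzenmacher [4] showed that for $0\le\delta\le1$,

$$
\Pr[|X-\mu|\ge\delta\mu]\le O(\|\varphi\|_\pi)\cdot
\begin{cases}
e^{-\Omega(\delta^2\mu/T)} & \text{where $T$ is the mixing time,}\\
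e^{-\Omega((1-\lambda)\delta^2\mu)} & \text{where $\lambda$ is the spectral expansion.}
\end{cases}\tag{1}
$$

Here $\|\varphi\|_\pi^2=\sum_x\varphi(x)^2/\pi(x)$. The second bound goes back to Gillman [11], and later versions include [9, 17]. On a bounded-degree expander it loses only a constant in the exponent, while the first bound loses a factor $\log n$. The authors of [4] point out this gap.

Independent samples satisfy more than (1). A weight may read a whole set of samples, and if each sample is read at most $k$ times, the exponent drops only by a factor $k$ [10]. For Markov chains, Paulin's bounded-differences inequality [16], which builds on Marton's work [15], handles weights that read disjoint sets of $r$ steps. It loses a factor $O(rT)$ in Hoeffding's exponent. But a chain of degree $D$ with uniform $\pi$ has $T=\Omega(\log n/\log D)$, so a constant loss by this route requires degree $n^{\Omega(1)}$.

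Can the spectral half of (1) be extended in the same way, so that bounded degree suffices? We show that it cannot. We also show that polynomial degree is far more than is needed.

First, we construct chains of degree $D$ that lose only a factor $O(1+\log n/\log^2D)$, for weights that read any number of steps. No chain of degree $D$ does better from all of its starting states.

Second, we prove lower bounds for the stationary walk, where one-step weights pose no obstacle. The table gives the least degree at which the loss can be kept below a sufficiently large constant, for chains with uniform $\pi$ on at least $n$ states.

| Start | Chains | Weights | Least degree |
|---|---|---|---|
| stationary | all | one step | $O(1)$, by expanders |
| every state | all | one step, or any disjoint sets | $\exp(\Theta(\sqrt{\log n}))$ |
| stationary | symmetric | two steps, or any disjoint sets | $\exp(\Theta(\sqrt{\log n}))$ |
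| stationary | all | any disjoint sets | from $\exp(\Omega(\log^{1/3}n))$ to $\exp(O(\sqrt{\log n}))$ |

The last three rows are proved here and are new as far as we know. We do not close the gap in the last row.

Several other works are close to ours. Dedecker and Gouëzel [5] relate bounded-differences concentration to geometric ergodicity, a qualitative property that every finite ergodic chain has. Sen [20] obtains concentration along expander walks for functions with a bounded excision property. Saks, Srinivasan and Valieva [18] treat read-$k$ families under limited independence and, separately, one-step weights on Markov chains. Dikstein and Hopkins [8] prove concentration for functions of subsets on high-dimensional expanders, along with degree lower bounds for some of these complexes. Salez [19] uses the entropy of random walks to show that bounded-degree expanders cannot have nonnegative curvature, an obstruction of a similar kind.

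## 2 Preliminaries

All chains are finite, irreducible and aperiodic. A chain has *degree at most $D$* if every row and every column of $M$ has at most $D$ nonzero entries. We write $\delta_x$ for the point mass at $x$ and $T$ for the total variation mixing time at threshold $1/8$. Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms. The squared Hellinger distance is $\mathrm{Hel}^2(Q,P)=\sum_x(\sqrt{Q(x)}-\sqrt{P(x)})^2$. For a set $S$ of times, $V_S=(V_i)_{i\in S}$.

**Definition 2.1 (Read-$k$ sum).** Let $S_1,\dots,S_m$ be finite sets of times such that each time lies in at most $k$ of them. Let $f_1,\dots,f_m$ take values in $[0,1]$. Then $X=\sum_j f_j(V_{S_j})$ is a *read-$k$ sum* of $m$ weights.

**Definition 2.2 (Hoeffding constant).** Let $\tau(M,\varphi)$ be the least $\tau\ge1$ such that, for the walk started from $\varphi$, every read-once sum of any number $m$ of weights satisfies

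$$
\Pr[|X-\mathrm EX|\ge\varepsilon m]\le2e^{-\varepsilon^2m/\tau}\qquad\text{for all }\varepsilon>0.\tag{2}
$$

Define $\tau_r(M,\varphi)$ in the same way, allowing only sets with $|S_j|\le r$.

Thus $\tau_1\le\tau_2\le\tau$. The expectation in (2) is taken under the walk itself.

The *maximal correlation* $\rho(U,U')$ is the largest correlation between a function of $U$ and a function of $U'$, and is $0$ if either variable is constant. Equivalently, it is the norm of $\mathrm E[\,\cdot\mid U']$ on centered functions of $U$. We use Witsenhausen's theorem [22]: if the pairs $(U_i,U_i')$ are independent, then $\rho((U_i)_i,(U_i')_i)=\max_i\rho(U_i,U_i')$.

**Definition 2.3 (Spectral expansion at a distribution).** For a transition matrix $N$ and a distribution $\nu$, let $\lambda_\nu(N)=\rho(U,U')$, where $U\sim\nu$ and $U'\sim N(U,\cdot)$.

The spectral expansion in (1) is $\lambda_\pi(M)$.

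## 3 Optimal Chernoff-Hoeffding Bounds for Sparse Chains

**Theorem 3.1.** *There is an absolute constant $c>0$ for which the following hold.*

1. *Let $n\ge2$ and $D\ge4$ be integers, and put $\tau_0=1+\ln n/\ln^2D$. There is a chain $M$ of degree at most $D$, with uniform stationary distribution $\pi$ on at least $n$ states, that has the following property. If $\varphi$ is a point mass or $\varphi=\pi$, then $\tau(M,\varphi)\le\tau_0/c$, and every read-$k$ sum $X$ with mean $\mu$ satisfies*
$$
\begin{aligned}
\Pr[X\ge(1+\delta)\mu]&\le\exp\big(-c\min\{\delta,\delta^2\}\,\mu/(k\tau_0)\big)&&\text{for }\delta\ge0,\\
\Pr[X\le(1-\delta)\mu]&\le\exp\big(-c\,\delta^2\mu/(k\tau_0)\big)&&\text{for }0\le\delta\le1.
\end{aligned}
$$
*If $D\ge4^{\lceil\sqrt{\log_2n}\,\rceil}$, then $M$ is symmetric.*

2. *Every chain $M$ with at most $D\ge2$ nonzero entries in each row satisfies*
$$
\max_x\tau_1(M,\delta_x)\ge\frac{H(\pi)}{33\ln^2D}.
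$$

We comment on the statement before proving it.

**Optimality of the bound.** For uniform $\pi$ the two parts match up to a constant factor, for all $n\ge2$ and $D\ge4$. Part 2 assumes no reversibility, no laziness, and no lower bound on the nonzero transition probabilities.

**Comparison with the mixing-time bound.** In part 1, the walk reaches at most $D^T$ states in $T$ steps, so $T\ge\log_D(7n/8)$. At degree $\exp(\Theta(\sqrt{\log n}))$ the first bound in (1) therefore loses a factor $\Omega(\sqrt{\log n})$, while ours loses a constant.

**Dependence on the starting state.** For a fixed start and uniform $\pi$, the prefactor in (1) is $\sqrt n$. One might hope to replace it by a constant after centering $X$ at its true mean. By part 2, on every bounded-degree chain this costs a factor $\Omega(\log n)$ in the exponent, whatever the spectral gap.

The proof rests on three claims, which are proved in the next three subsections. The first reduces read-$k$ bounds to spectral expansion at the distributions that the walk passes through.

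**Claim 3.2.** *Let $K\ge1$ be an integer such that $\lambda_\nu(M^K)\le1/4$ for every $\nu$ of the form $\varphi M^j$ or $\delta_xM^j$ with $j\ge0$. Let $P$ be the law of the walk started from $\varphi$, and let $X$ be a read-$k$ sum. Then every law $Q\ll P$ satisfies*
$$
\Big(\sqrt{\mathrm E_QX}-\sqrt{\mathrm E_PX}\Big)^2\le A\cdot\mathrm{KL}(Q\|P),\qquad A=26000\,kK.
$$

We have not optimized the constant. For any chain and any $\varphi$ one may take $K=2T$ (Appendix B). The second claim supplies chains for which $K$ is much smaller than $T$.

**Claim 3.3.** *Let $u_1,v_1,u_2,v_2,\dots$ be independent and uniform in $\mathbb F_2^s$, and let $\Sigma_j=\sum_{i\le j}u_iv_i^{\mathsf T}$. Then $\rho(\Sigma_j,\Sigma_{j+K})\le2^{-K/2}$ for all $s,K\ge1$ and $j\ge0$.*

The third claim says that concentration forces a chain to forget any perturbation of bounded density.

**Claim 3.4.** *Let $S_1,\dots,S_m$ be disjoint sets of at most $r$ times each. Suppose that, for the walk started from $\varphi$, the variables $Y_j=V_{S_j}$ form a Markov chain with transition matrix $N$ and $Y_1\sim\beta$. If $p>0$ and $\alpha$ is a distribution with $p\alpha\le\beta$, then*
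$$
p\,\|(\alpha-\beta)N^{m-1}\|_{TV}\le2\exp\big(-m/(4\tau_r(M,\varphi))\big).
$$

*Proof (of Theorem 3.1).* **Part 1.** Let $s=\lfloor\log_4D\rfloor$ and $d=\lceil(\log_2n)/s^2\rceil$, so that $d=O(\tau_0)$. A state consists of $d$ registers, each holding an $s\times s$ matrix over $\mathbb F_2$. There are $2^{ds^2}\ge n$ states. One step draws uniform $u,v\in\mathbb F_2^s$ and moves
$$
(x_1,\dots,x_d)\longmapsto(x_2,\dots,x_d,\;x_1+uv^{\mathsf T}).
$$

The matrix $M$ is an average of $4^s$ permutation matrices, so it is doubly stochastic and has degree at most $D$. The chain $M^d$ adds an independent increment $uv^{\mathsf T}$ to every register. These increments generate all matrices and include zero, so $M$ is ergodic. If $D\ge4^{\lceil\sqrt{\log_2n}\,\rceil}$, then $d=1$ and $M$ is symmetric.

Under $\nu=\delta_xM^j$ the registers are independent, and each is a translate of a copy of some $\Sigma_{j'}$. The next $4d$ steps add four fresh increments to each register. Claim 3.3 and Witsenhausen's theorem give $\lambda_\nu(M^{4d})\le1/4$. The same holds at $\nu=\pi$ by letting $j\to\infty$, because $\lambda_\nu$ is continuous at distributions of full support. So Claim 3.2 applies with $K=4d$.

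Take $Q$ to be $P$ conditioned on an event $\mathcal E$, as in [15]. Then $\mathrm{KL}(Q\|P)=\ln(1/P(\mathcal E))$. For $a\ge0$ we obtain
$$
\Pr[\sqrt X\ge\sqrt\mu+a]\le e^{-a^2/A},\qquad\Pr[\sqrt X\le\sqrt\mu-a]\le e^{-a^2/A}.
$$
The two tail bounds follow from $(\sqrt{1+\delta}-1)^2\ge\min\{\delta,\delta^2\}/6$ and $(1-\sqrt{1-\delta})^2\ge\delta^2/4$. For a sum of $m$ weights we also have $|X-\mu|\le2\sqrt m\,|\sqrt X-\sqrt\mu|$. Taking $k=1$ gives $\tau(M,\varphi)\le4A=O(\tau_0)$.

**Part 2.** Let $\tau=\max_x\tau_1(M,\delta_x)$. Fix $j\ge1$ and states $x,y$ with $p=M(x,y)>0$. Put $\Delta=\|\delta_yM^{j-1}-\delta_xM^j\|_{TV}$. Claim 3.4, with $\varphi=\delta_x$, $Y_i=V_i$ and $\alpha=\delta_y$, gives
$$
p\Delta\le2e^{-j/(4\tau)}.
$$

The density $z$ of $\delta_yM^{j-1}$ with respect to $\delta_xM^j$ is at most $1/p$. Hence $z\ln z\le(z-1)_+(1+\ln(1/p))$, and
$$
p\cdot\mathrm{KL}(\delta_yM^{j-1}\|\delta_xM^j)\le p\Delta\Big(1+\ln\frac1p\Big)\le\sqrt{p\Delta}\cdot\sqrt p\Big(1+\ln\frac1p\Big)\le2e^{-j/(8\tau)}.
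$$
The last step uses $\sqrt p\,(1+\ln(1/p))\le2/\sqrt e$.

Summing the left side over the at most $D$ successors $y$ gives the mutual information $I(V_1;V_j\mid V_0=x)$. This information is also at most $\ln D$.

Now let $V_0\sim\pi$ and $h_j=H(V_j\mid V_0)$. The Markov property gives the classical identity $I(V_1;V_j\mid V_0)=h_j-h_{j-1}$ (see [14]). Since $h_0=0$ and $h_j\to H(\pi)$,
$$
H(\pi)\le\int_0^\infty\min\{\ln D,\,2De^{-u/(8\tau)}\}\,du\le8\tau\big(\ln(2D)\ln D+1\big)\le33\,\tau\ln^2D.\qquad\blacksquare
$$

### 3.1 From Spectral Expansion to Read-$k$ Bounds

In this subsection we prove Claim 3.2. Like [4], we follow a density from step to step and use expansion to contract its nonconstant part. A likelihood ratio may be too large for such an $L_2$ argument, so we let it grow by at most a factor of two per block and postpone the excess. The resulting error bounds do not depend on where we condition. This is what allows different weights to read different parts of the past.

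By continuity we may assume that $Q$ and $P$ have the same support. Write $\kappa=\mathrm{KL}(Q\|P)$. Extend the walk if necessary, and cut it into blocks $B_b=(V_{(b-1)K},\dots,V_{bK-1})$ for $b\ge1$. Let $U_b$ be the last state of $B_b$, and let $\mathcal F_b$ be generated by $B_1,\dots,B_b$.

**Lemma 3.5.** *There are numbers $e_b\ge0$ with $\sum_be_b\le2600\,\kappa$ such that, for all $0\le a<b$,*
$$
\mathrm E_Q\,\mathrm{Hel}^2\big(Q(B_b\in\cdot\mid\mathcal F_a),\,P(B_b\in\cdot\mid\mathcal F_a)\big)\le e_b.
$$

*Proof.* Let $\ell_b=Q(B_b\mid\mathcal F_{b-1})/P(B_b\mid\mathcal F_{b-1})$ and $\psi(x)=x\ln x-x+1$. The chain rule for relative entropy reads
$$
\kappa=\sum_b\mathrm E_Q\,\mathrm E_P[\psi(\ell_b)\mid\mathcal F_{b-1}].\tag{3}
$$

**Postponing the excess.** Define
$$
W_0=1,\qquad W_b=\max\{1,\ell_bW_{b-1}/2\},\qquad r_b=\frac{\ell_bW_{b-1}}{W_b}=\min\{2,\ell_bW_{b-1}\}.
$$
Put $\gamma_b=\mathrm E_P[(r_b-1)^2\mid\mathcal F_{b-1}]$, $c_b=\mathrm E_Q\gamma_b$ and $w_b=Q(W_b>1)$. We show that
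$$
\sum_bw_b\le6\kappa,\qquad\sum_bc_b\le10\kappa.\tag{4}
$$

The increment of $\log_2W_b$ equals $\log_2\ell_b-1$ when $W_b>1$, and is nonpositive otherwise. The sum of all increments is nonnegative. Hence $\sum_{b:W_b>1}(\log_2\ell_b-1)\ge0$, which implies
$$
\#\{b:W_b>1\}\le\sum_b(2\log_2\ell_b-1)_+.
$$
We have $x(2\log_2x-1)_+\le6\psi(x)$ for all $x>0$. Indeed, for $x\ge1$ this follows from $2\log_2x\le3\ln x$ and $3\ln x-5+6/x\ge3\ln2-2>0$. Taking $Q$-expectations and using (3) proves the first bound in (4).

For the second bound, note that
$$
(r_b-1)^2\le\mathbf 1\{W_{b-1}>1\}+(\min\{2,\ell_b\}-1)^2\le\mathbf 1\{W_{b-1}>1\}+4\psi(\ell_b).
$$
Here we used that $\psi''\ge1/2$ on $(0,2]$ and that $\psi$ increases on $[1,\infty)$. Summing over $b$ completes the proof of (4).

**The effect of one block.** Fix $a$ and condition on $\mathcal F_a$. Until the end of the proof, unmarked expectations, variances and standard deviations refer to $P(\cdot\mid\mathcal F_a)$. Let
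$$
c_b'=\mathrm E_Q[\gamma_b\mid\mathcal F_a],\qquad w_b'=Q(W_b>1\mid\mathcal F_a).
$$
For $b\ge a$, put $Z_b=\prod_{a<i\le b}\ell_i$ and $G_b=Z_b/W_b$. Then $G_a$ is constant, $G_b=G_{b-1}r_b$, $G_b\le Z_b$ and $\mathrm EG_b\le1$.

Let $b>a$, and let $\xi$ be either $U_b$ or $B_b$. Define
$$
y=\mathrm E[G_b\mid\xi],\qquad\bar y=\mathrm E[G_{b-1}\mid\xi],\qquad v=\mathrm E[G_{b-1}(r_b-1)^2\mid\xi].
$$
We have $v\le\bar y$ and $\mathrm Ev\le\mathrm E[Z_{b-1}\gamma_b]=c_b'$. By Cauchy-Schwarz and $\mathrm E\bar y\le1$,
$$
(y-\bar y)^2\le\bar yv\le2v+\bar y(\bar y-2)_+\le2v+(\bar y-\mathrm E\bar y)^2.
$$
Therefore
$$
\mathrm{sd}(y)\le2\,\mathrm{sd}(\bar y)+\sqrt{2c_b'}.\tag{5}
$$

**The recursion.** Let $s_a=0$, and let $s_b=\mathrm{sd}(\mathrm E[G_b\mid U_b])$ for $b>a$. If $b=a+1$, then $\bar y$ is constant. Otherwise the Markov property gives
$$
\bar y=\mathrm E\big[\,\mathrm E[G_{b-1}\mid U_{b-1}]\,\big|\,\xi\big],
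$$
and the conditional law of $U_{b-1}$ has the form $\varphi M^j$ or $\delta_xM^j$.

For $\xi=U_b$, the hypothesis on $K$ thus gives $\mathrm{sd}(\bar y)\le s_{b-1}/4$. By (5), $s_b\le s_{b-1}/2+\sqrt{2c_b'}$, and so
$$
s_b\le\sum_{a<i\le b}2^{i-b}\sqrt{2c_i'}.
$$
For $\xi=B_b$ we still have $\mathrm{sd}(\bar y)\le s_{b-1}$. In this case (5) and Cauchy-Schwarz give
$$
\mathrm{Var}(y)\le\Big(4\sum_{a<i\le b}2^{i-b}\sqrt{2c_i'}\Big)^2\le64\sum_{a<i\le b}2^{i-b}c_i'.
$$

Keep $\xi=B_b$. The density of $B_b$ under $Q(\cdot\mid\mathcal F_a)$ with respect to $P(\cdot\mid\mathcal F_a)$ is $z=\mathrm E[Z_b\mid B_b]$. We have $z\ge y$ and $\mathrm E(z-y)=1-\mathrm Ey\le w_b'$. Hence
$$
\mathrm E(\sqrt z-1)^2\le2\,\mathrm E(z-y)+2\,\mathrm E(y-1)^2\le4w_b'+2\,\mathrm{Var}(y).
$$
Averaging over $\mathcal F_a$ under $Q$ shows that we may take
$$
e_b=4w_b+128\sum_{i\le b}2^{i-b}c_i.
$$
By (4), these numbers sum to at most $(24+2560)\kappa$. $\blacksquare$

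We also need a chain rule for the Hellinger distance. The inequality is due to Jayram [13], up to the constant. Appendix A gives a short proof.

**Lemma 3.6.** *If $P$ and $Q$ are laws of $(\xi_1,\dots,\xi_l)$ with the same finite support, then*
$$
\mathrm{Hel}^2(Q,P)\le10\sum_i\mathrm E_Q\,\mathrm{Hel}^2\big(Q(\xi_i\in\cdot\mid\xi_{<i}),\,P(\xi_i\in\cdot\mid\xi_{<i})\big).
$$

*Proof (of Claim 3.2).* Let $I=\{b_1<\dots<b_l\}$ be a set of blocks, and put $b_0=0$. Let $Q_I$ and $P_I$ be the laws of the blocks in $I$. Apply Lemma 3.6 with $\xi_i=B_{b_i}$.

Under $P$, conditioning $\xi_i$ on $\xi_{<i}$ is the same as conditioning on $\mathcal F_{b_{i-1}}$. Under $Q$, the former conditional law is an average of the latter. Since $\mathrm{Hel}^2$ is convex, Lemma 3.5 gives
$$
\mathrm{Hel}^2(Q_I,P_I)\le10\sum_{b\in I}e_b.
$$

Let $I_j$ be the set of blocks that meet $S_j$. Each block belongs to at most $kK$ of these sets. Two applications of the triangle inequality in $\ell_2$, together with $0\le f_j\le1$, give
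$$
\Big(\sqrt{\mathrm E_QX}-\sqrt{\mathrm E_PX}\Big)^2\le\sum_j\Big(\sqrt{\mathrm E_Qf_j}-\sqrt{\mathrm E_Pf_j}\Big)^2\le\sum_j\mathrm{Hel}^2(Q_{I_j},P_{I_j})\le26000\,kK\kappa.\qquad\blacksquare
$$

### 3.2 Sums of Rank-One Matrices

The walk $\Sigma_j$ moves on the bilinear forms scheme of Delsarte [6]. For sums of i.i.d. variables, symmetry under permutations of the summands bounds the maximal correlation by $\sqrt{j/(j+K)}$, as in [7]. That bound tends to $1$ as $j$ grows. A sum of rank-one matrices has a much larger group of symmetries, and we average over that group instead.

*Proof (of Claim 3.3).* Let $l=j+K$. Let $\mathsf U$ and $\mathsf V$ be the $s\times l$ matrices with columns $u_i$ and $v_i$, so that $\Sigma_l=\mathsf U\mathsf V^{\mathsf T}$. Let $F(\mathsf U,\mathsf V)$ be a centered function of $\Sigma_j$. For $g\in GL_l(\mathbb F_2)$, define
$$
F_g(\mathsf U,\mathsf V)=F(\mathsf Ug,\mathsf Vg^{-\mathsf T}).
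$$
This change of variables preserves both the uniform measure and $\Sigma_l$, so $\mathrm E[F_g\mid\Sigma_l]=\mathrm E[F\mid\Sigma_l]$. Averaging over uniform $g$ gives
$$
\|\mathrm E[F\mid\Sigma_l]\|_2\le\|\mathrm E_gF_g\|_2.
$$

Expand in the characters $(-1)^{\mathrm{tr}(\alpha\mathsf U^{\mathsf T}+\beta\mathsf V^{\mathsf T})}$, where $\alpha,\beta\in\mathbb F_2^{s\times l}$. Then
$$
\widehat{F_g}(\alpha,\beta)=\widehat F(\alpha g^{-\mathsf T},\beta g).
$$
The function $F$ ignores the last $K$ columns of its arguments. So this coefficient is zero unless the last $K$ columns of both $\alpha g^{-\mathsf T}$ and $\beta g$ vanish.

If $(\alpha,\beta)\ne(0,0)$, pick a nonzero row of $\alpha$ or of $\beta$. Its image is uniform over the nonzero vectors of $\mathbb F_2^l$. Hence the coefficient is nonzero with probability at most $(2^j-1)/(2^l-1)\le2^{-K}$. By Cauchy-Schwarz,
$$
\big(\mathrm E_g\widehat{F_g}(\alpha,\beta)\big)^2\le2^{-K}\,\mathrm E_g\big[\widehat{F_g}(\alpha,\beta)^2\big].
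$$
The coefficient at $(0,0)$ is zero. Summing over $(\alpha,\beta)$ gives $\|\mathrm E_gF_g\|_2^2\le2^{-K}\|F\|_2^2$. $\blacksquare$

### 3.3 Concentration Forces Forgetting

We use the observation behind maximal couplings [12]. The mass on which two copies of a chain still differ at time $m$ can be traced back through the sets where their laws differ at all earlier times.

*Proof (of Claim 3.4).* Let $\sigma_j=(\alpha-\beta)N^{j-1}$ and $\Delta=\|\sigma_m\|_{TV}$. Define
$$
f_j(y)=\mathbf 1\{\sigma_j(y)>0\},\qquad X=\sum_jf_j(Y_j).
$$
For the chain with $Y_1\sim\alpha$, let $a_j(y)$ be the probability that $Y_j=y$ and $f_i(Y_i)=1$ for all $i\le j$.

We show by induction that $a_j\ge(\sigma_j)_+$. This is clear for $j=1$. If it holds for $j$, then $a_jN\ge\sigma_{j+1}$, and $a_{j+1}$ is the restriction of $a_jN$ to $\{\sigma_{j+1}>0\}$. So it holds for $j+1$.

Thus $\Pr_\alpha[X=m]\ge\Delta$, and hence $\Pr_\beta[X=m]\ge p\Delta$. The same induction with $\beta$, $-\sigma_j$ and $1-f_j$ gives $\Pr_\beta[X=0]\ge\Delta$. One of the values $0$ and $m$ is at distance at least $m/2$ from $\mathrm E_\beta X$. Now apply (2) with $\varepsilon=1/2$. $\blacksquare$

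## 4 The Stationary Case

For the stationary walk on an expander, $\tau_1=O(1)$ [9, 17]. A lower bound must therefore use weights that read several steps.

**Theorem 4.1.** *Let $M$ be a chain on $n$ states, of degree at most $D$, where $D\ge2$.*

1. *If $M$ is symmetric and $\tau=\tau_2(M,\pi)$, then*
$$
\ln(n/2)\le2\lceil4\tau\ln(16D\tau)\rceil\ln D.
$$

2. *For arbitrary $M$, if $\tau=\tau(M,\pi)$ and $\pi_{\max}=\max_x\pi(x)$, then*
$$
\ln\frac1{8\pi_{\max}}\le32\big(\lceil28\tau\rceil\ln(4D)\big)^3.
$$

Together with Theorem 3.1, this proves the last three rows of the table in Section 1.

**Bounded degree.** For fixed $D$, part 1 gives $\tau_2=\Omega(\log n/\log\log n)$. Part 2 gives $\tau=\Omega(\log^{1/3}n)$ for every chain with uniform $\pi$.

**Equal means.** The lower bounds do not depend on the weights having small or unequal means. Replacing $f_j$ by $(1+f_j-\mathrm Ef_j)/2$ makes every mean $1/2$ and only halves the deviations.

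**What remains open.** We do not know whether the cube in part 2 can be replaced by a square. Theorem 3.1 shows that no power of $\ln D$ below the square is possible.

### 4.1 Symmetric Chains

*Proof (of Theorem 4.1, part 1).* Index the stationary walk by the integers, and let $Y_j=(V_{-j},V_j)$. These pairs form a Markov chain with transition matrix $M\otimes M$ and laws $\nu_j(x,y)=M^{2j}(x,y)/n$.

Since $M^2(x,x)=\sum_yM(x,y)^2\ge1/D$, we have $\nu_0\le D\nu_1$. Claim 3.4, with $\alpha=\nu_0$ and $\beta=\nu_1$, gives
$$
\|\nu_{j-1}-\nu_j\|_{TV}\le2De^{-j/(4\tau)}\qquad\text{for all }j\ge1.
$$
Summing over $j>m$, we find
$$
\|\nu_m-\pi\otimes\pi\|_{TV}\le8D\tau e^{-m/(4\tau)}.
$$
For $m=\lceil4\tau\ln(16D\tau)\rceil$ this is at most $1/2$. The support of $\nu_m$ contains at most $nD^{2m}$ of the $n^2$ pairs, so $D^{2m}\ge n/2$. $\blacksquare$

### 4.2 General Irreversible Chains

The preceding proof needs the walk to retrace a step, which an irreversible chain may never do. For the general case we first show that concentration makes interlaced sets of steps weakly correlated. In the language of [3], this is a bound of $\rho^*$-mixing type.

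**Lemma 4.2.** *Let $S_0,\dots,S_L$ be disjoint finite sets of times. Suppose that the variables $Y_j=V_{S_j}$ form a Markov chain, not necessarily homogeneous, under the stationary walk. Then*
$$
\rho(Y_0,Y_L)\le\frac{14\,\tau(M,\pi)}{L+1}.
$$

*Proof.* Write $\tau=\tau(M,\pi)$ and $\rho=\rho(Y_0,Y_L)$, and assume $\rho>0$. Choose a centered function $u_0$ of $Y_0$, of variance $1$, with $\mathrm{sd}(\mathrm E[u_0\mid Y_L])=\rho$. Put $u_j=\mathrm E[u_0\mid Y_j]$.

For $i\le j$, the Markov property gives $\mathrm E[u_i\mid Y_j]=u_j$. Hence $\rho\le\mathrm{sd}(u_j)\le1$, and the correlation of $u_i$ and $u_j$ is $\mathrm{sd}(u_j)/\mathrm{sd}(u_i)\ge\rho$.

Place $R$ disjoint translates of a window containing all the $S_j$ along one walk. Let $f_j$ be the indicator that the sum of the $R$ translates of $u_j$ is positive. Then $X=\sum_{j=0}^Lf_j$ is a read-once sum of $L+1$ weights. Integrating (2) gives
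$$
\mathrm{Var}(X)\le2\tau(L+1).
$$

Let the gaps between the windows tend to infinity, so that the windows become independent. Then let $R\to\infty$. By the central limit theorem, the $f_j$ converge jointly in law to the indicators that certain centered Gaussians are positive. These Gaussians have the same covariances as the $u_j$.

By Sheppard's arcsine formula, two such indicators have covariance at least $\rho/7$ when the Gaussians have correlation at least $\rho$. Thus $(L+1)^2\rho/7\le2\tau(L+1)$. $\blacksquare$

We turn this into a Poincaré inequality on paths and test it on an exponential function, as in the standard route from such inequalities to concentration [1]. The idea of spreading the test over a long segment comes from the one-dimensional area law of Arad, Kitaev, Landau and Vazirani [2], where a cube of a logarithm also appears.

*Proof (of Theorem 4.1, part 2).* Set
$$
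L=\lceil28\tau\rceil,\qquad\theta=\ln(4D),\qquad q=\lceil32L^2\theta^2\rceil.
$$
For $0\le j\le L$, let $S_j$ be the set of times in $[0,(q-1)L]$ at distance exactly $j$ from $2L\mathbb Z$. Let $Y_j=V_{S_j}$.

Given $Y_j$, the stretches of the walk cut out by $S_j$ are independent. Each stretch lies entirely in $\bigcup_{i<j}S_i$ or entirely in $\bigcup_{i>j}S_i$. So $Y_0,\dots,Y_L$ is a Markov chain, and Lemma 4.2 gives $\rho(Y_0,Y_L)\le1/2$. Note that $Y_0$ lists the states $V_{iL}$ with $i$ even, and $Y_L$ lists those with $i$ odd.

**A Poincaré inequality.** Let $F$ be a function of the path, and let $F_0$ and $F_L$ be the conditional expectations of $F-\mathrm EF$ given $Y_0$ and $Y_L$. Put $\zeta=\|F_0\|_2^2+\|F_L\|_2^2$. Then
$$
\zeta=\mathrm E[(F-\mathrm EF)(F_0+F_L)]\le\mathrm{sd}(F)\,\|F_0+F_L\|_2\le\mathrm{sd}(F)\sqrt{3\zeta/2}.
$$
Hence $\zeta\le\frac32\mathrm{Var}(F)$, or equivalently
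$$
\mathrm{Var}(F)\le2\,\mathrm E\,\mathrm{Var}(F\mid Y_0)+2\,\mathrm E\,\mathrm{Var}(F\mid Y_L).\tag{6}
$$

**The test function.** Choose $x_0$ with $\pi(x_0)=\pi_{\max}$. Let $g(x)$ be the distance from $x_0$ to $x$ in the undirected graph underlying $M$. This graph has maximum degree at most $2D$. Define
$$
F=\prod_{i=0}^{q-1}\exp\big(-\theta g(V_{iL})/q\big).
$$

Given $Y_0$, the even factors are constant and the odd factors are independent. For odd $i$, the value $g(V_{iL})$ is within $L$ of its known value at an adjacent even index. So each odd factor $\xi$ lies in an interval of the form $[a,ae^\eta]$, where $a>0$ and $\eta=2L\theta/q\le1$. Consequently
$$
\mathrm{Var}(\xi\mid Y_0)\le\tfrac14a^2(e^\eta-1)^2\le\eta^2\,\mathrm E[\xi\mid Y_0]^2.
$$
Multiplying over the factors gives $\mathrm E[F^2\mid Y_0]\le(1+\eta^2)^q\,\mathrm E[F\mid Y_0]^2$, and therefore
$$
\mathrm{Var}(F\mid Y_0)\le q\eta^2\,\mathrm E[F^2\mid Y_0]\le\tfrac18\,\mathrm E[F^2\mid Y_0].
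$$
The same holds given $Y_L$. By (6), $\mathrm{Var}(F)\le\frac12\mathrm EF^2$, that is,
$$
\mathrm EF^2\le2(\mathrm EF)^2.\tag{7}
$$

**Comparing the two sides.** By the inequality of arithmetic and geometric means and by stationarity,
$$
\mathrm EF\le\sum_x\pi(x)e^{-\theta g(x)}\le\pi_{\max}\sum_{r\ge0}(2D)^r(4D)^{-r}=2\pi_{\max}.
$$
On the event $V_0=x_0$ we have $g(V_{iL})\le iL$ for every $i$, so
$$
\mathrm EF^2\ge\pi_{\max}\,e^{-\theta L(q-1)}.
$$
Substituting both estimates in (7) yields $\ln(1/(8\pi_{\max}))\le\theta L(q-1)\le32(L\theta)^3$. $\blacksquare$

## A The Chain Rule for Hellinger Distance

*Proof (of Lemma 3.6).* All expectations are under $Q$. Let $h_i$ be the $i$-th conditional squared Hellinger distance, and let $\eta=\sum_i\mathrm Eh_i$. Put $R_i=\sqrt{P(\xi_{\le i})/Q(\xi_{\le i})}$, with $R_0=1$. Then $R_i^2$ is a martingale, and
$$
\mathrm E[R_i\mid\xi_{<i}]=R_{i-1}(1-h_i/2).
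$$

Let $\sigma$ be the first $i$ with $R_i>2$, or $l$ if there is none. Then
$$
1-\mathrm ER_\sigma=\tfrac12\,\mathrm E\sum_{i\le\sigma}R_{i-1}h_i\le\eta,\qquad\mathrm E(R_\sigma-1)^2=2(1-\mathrm ER_\sigma)\le2\eta.
$$
Since $x\le2(x-1)^2$ for $x\ge2$, we get $\mathrm E[R_\sigma;R_\sigma>2]\le4\eta$. If $R_\sigma\le2$, then $\sigma=l$. Hence $\mathrm ER_l\ge1-5\eta$, and $\mathrm{Hel}^2(Q,P)=2(1-\mathrm ER_l)\le10\eta$. $\blacksquare$

## B Read-$k$ Bounds from the Mixing Time

We check that $\lambda_\nu(M^{2T})\le1/4$ for every distribution $\nu$. The argument is known: see Claim 3.1 of [4] for $\nu=\pi$, and [21] for general marginals.

Any two rows of $M^T$ are within $1/4$ in total variation, so any two rows of $M^{2T}$ are within $1/16$. Let $U\sim\nu$ and $U'\sim M^{2T}(U,\cdot)$. The operator
$$
u\longmapsto\mathrm E\big[\,\mathrm E[u(U)\mid U']\,\big|\,U\big]
$$
therefore multiplies the oscillation of $u$ by at most $1/16$. Unless $U$ is constant, this operator has a nonconstant eigenfunction with eigenvalue $\rho(U,U')^2$. Hence $\rho(U,U')\le1/4$.

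Claim 3.2 thus applies to every chain and every initial distribution with $K=2T$. In particular, $\tau(M,\varphi)=O(1+T)$, so all the constants in Definition 2.2 are finite.
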